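\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\law}{\mathsf{Law}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sT}{\mathsf{T}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

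\title{False Consensus from Conditionally Independent Signals\\ in the Bayesian Sampling Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sampling model of Deshpande, Mossel and Sohn, Bayesian agents with conditionally independent signals repeatedly send their neighbors a sample from their posterior. They remember the samples they receive, but not those they send. On a connected network they agree in the limit, and under regularity conditions they agree on the posterior given all the signals. We show that some condition is necessary. We construct two conditionally independent signals that together determine a real state. Yet with probability at least $1-\varepsilon$, the two agents holding them reach after three rounds a common posterior that never changes again, and under which the sign of the state is a fair coin. Such an example exists on every finite connected network with an edge that lies in no triangle. The proof shows that two rounds of posterior sampling can carry out a perfectly private two-party computation.

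The example needs signals without densities. We prove that if all signals have densities, then learning is optimal on every finite connected network, with no integrability assumption. For two agents it suffices that one signal has a density, or that both agents remember their own samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

When Bayesian agents stop disagreeing, have they used everything they know?

Aumann~\cite{Aum76} and Geanakoplos and Polemarchakis~\cite{GP82} showed that agents who share a prior and keep announcing their beliefs come to agree. What they agree on can be wrong. If two agents hold independent fair bits and the state is the sum of the bits modulo $2$, both announce $1/2$ forever, although together they know the state. This is called a \emph{false consensus}.

The standard way to exclude false consensus is to assume that the signals are independent given the state. Under this assumption, DeMarzo and Skiadas~\cite{DS99} proved an aggregation theorem for rational expectations equilibria. Mossel, Sly and Tamuz~\cite{MST11} showed that a commonly known posterior on a binary state is the posterior given all the signals; see also~\cite{MMST20}. Kong and Schoenebeck~\cite{KS23} proved an approximate version for public announcements. Frongillo, Neyman and Waggoner~\cite{FNW23} proved one under a related substitutes condition.

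Deshpande, Mossel and Sohn~\cite{DMS22} asked the same question about agents who announce a \emph{sample} from their posterior, as people appear to do in experiments~\cite{VGGT14} and as language models do by design. Their model allows an arbitrary prior on $\R^d$ and arbitrary conditionally independent signals. They prove agreement in this generality. Their theorem that the agents agree on the optimal posterior has two further hypotheses, a ``Bayes law'' and ``finite information''. These look like artifacts of the proof, since the agents agree on the entire distribution of the state and the signals are conditionally independent.

In this work we show that without further hypotheses the theorem is false, already for two agents. The signals in our example determine the state exactly. With probability close to $1$, the agents agree completely after three rounds, and they never learn anything about its sign. We know of no earlier example, for any mode of communication, in which agents with conditionally independent signals share the entire posterior and this posterior is not the optimal one.

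We also show how little is needed to restore optimal learning. On any connected network it suffices that the signals have densities. For two agents, a counterexample must have two signals without densities, and it must use a feature of the model that is easy to overlook: the agents do not remember their own samples.

\subsection{An informal description of the example}

Suppose first that the agents have a mediator who sees both signals. We want the mediator to announce something that makes each signal useless by itself and that says nothing about one particular bit $w$. A small finite construction does this, provided that the mediator is also told an auxiliary part of the state. We supply that part by encoding each of its bits in the signals, using the same construction. This calls for further auxiliary bits, and we continue forever. In the limit the mediator needs only the signals.

Next we remove the mediator. An agent who forgets her sample is using a noisy channel, because she does not know exactly what her neighbor heard. Cr\'epeau and Kilian~\cite{CK88} showed that noisy channels yield oblivious transfer, and Kilian~\cite{Kil88} showed that oblivious transfer yields private two-party computation. We borrow this idea. The difficulty is that our agents cannot be given a protocol. They only sample from their posteriors, and all we may choose is the prior and conditionally independent signals. We show that this is enough.

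Finally, the computation takes two rounds, during which the samples could expose the very signals that must stay private. We hide each signal among decoys. We also arrange that, when nothing has been exposed, both agents become certain of this.

\section{Models and main results}\label{sec:model}

Section~\ref{subsec:false} recalls the model and states the counterexample. Section~\ref{subsec:ingredients} states its two main ingredients. Section~\ref{subsec:positive} gives conditions that rule out false consensus.

\subsection{False consensus in the sampling model}\label{subsec:false}

Let $G$ be a finite connected simple graph on the agents $1,\dots,n$, with $n\ge2$. Write $\partial i$ for the set of neighbors of $i$, so that $i\notin\partial i$. A \emph{signal structure} consists of a state $\theta\sim\nu$ and signals $S=(S_1,\dots,S_n)$ that are independent given $\theta$. In the \emph{sampling model} of~\cite{DMS22}, the information and the posterior of agent $i$ at time $t\ge1$ are
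\begin{equation}\label{eq:model}
\cH_i(t):=\sigma\big(S_i,(Y_j(s))_{j\in\partial i,\,s<t}\big),\qquad \nu_i(t):=\law(\theta\mid\cH_i(t)).
\end{equation}
In round $t$ she draws $Y_i(t)\sim\nu_i(t)$ using fresh randomness and sends it to all her neighbors. We use \eqref{eq:model} also for $t=\infty$. The agreement theorem~\cite[Theorem 2.1]{DMS22} says that, almost surely, $\nu_i(t)$ converges weakly to $\nu_i(\infty)$ and $\nu_i(\infty)$ is the same for all $i$. We denote this measure by $\nu(\infty)$. We say that \emph{learning is optimal} if $\nu_i(\infty)=\law(\theta\mid S)$ almost surely for all $i$.

We allow states and signals in any standard Borel space. Every such space has a Borel embedding in $\R$, and the dynamics commute with the embedding, so this is no more general than~\cite{DMS22}. Statements about events and measurability are understood up to null sets.

\begin{thm}[False consensus]\label{thm:main}
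Suppose that $\{1,2\}$ is an edge of $G$ that lies in no triangle, and let $\varepsilon>0$. There is a signal structure with real state and real signals, and with $\P(\theta>0)=1/2$, such that:
\begin{enumerate}
\item[(a)] The state $\theta$ is almost surely a measurable function of $(S_1,S_2)$.
\item[(b)] With probability at least $1-\varepsilon$,
\[
\nu_1(t)=\nu_2(t)=\nu(\infty)\quad\text{for all }t\ge4,\qquad\text{and}\qquad \nu(\infty)\big((0,\infty)\big)=\tfrac12 .
\]
\end{enumerate}
\end{thm}

The theorem applies to a single edge, to every tree, to every cycle of length at least $4$, and to grids. Taking infinitely many copies makes the failure almost sure.

\begin{cor}\label{cor:singular}
If $G$ has an edge that lies in no triangle, there is a signal structure for which, almost surely, $\law(\theta\mid S)=\delta_\theta$ while $\nu(\infty)$ has no atoms.
\end{cor}

One cannot take $\varepsilon=0$ in Theorem~\ref{thm:main}. Indeed, if $\nu(\infty)(A)$ is almost surely constant then so is $\nu_1(2)(A)$, and we have the following fact, proved in Appendix~\ref{sec:omitted}.

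\begin{prop}\label{prop:eps}
Let $1$ and $2$ be neighbors and let $A$ be a Borel set. If $\nu_1(2)(A)=\nu(A)$ almost surely, then $\P(\theta\in A\mid S_1,S_2)=\nu(A)$ almost surely.
\end{prop}

\subsection{The mediated sampling model}\label{subsec:ingredients}

\begin{defn}[Finitary function]
A countable family $F=(F_k)$ is a \emph{finitary} function of $(S_1,S_2)$ if each coordinate has the form $F_k=f_k(a_k(S_1),b_k(S_2))$, where $a_k$ and $b_k$ are measurable and have finite range.
\end{defn}

The first ingredient is an announcement that creates a false consensus. It involves no dynamics.

\begin{prop}[Static false consensus]\label{prop:static}
For every $\delta>0$ there are a state $\omega$, a fair bit $w=w(\omega)$, signals $\alpha,\beta$ that are independent given $\omega$, a finitary function $R$ of $(\alpha,\beta)$, and an event $\cG\in\sigma(R)$ with $\P(\cG)\ge1-\delta$, such that:
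\begin{enumerate}
\item[(i)] The state $\omega$ is almost surely a measurable function of $(\alpha,\beta)$.
\item[(ii)] On $\cG$, both $\law(\omega\mid\alpha,R)$ and $\law(\omega\mid\beta,R)$ equal $Q_R:=\law(\omega\mid R)$.
\item[(iii)] On $\cG$, we have $Q_R(w=1)=1/2$.
\end{enumerate}
\end{prop}

Consider a signal structure in which $S_i$ is constant for $i\ge3$, and a function $F$ of $(S_1,S_2)$. The \emph{$F$-mediated model} is the sampling model with one change: $F$ is added to $\cH_1(t)$ and $\cH_2(t)$ for $t\ge3$. The second ingredient says that the agents can do without the mediator.

\begin{thm}[Sampling simulates a mediator]\label{thm:sim}
Suppose that $\{1,2\}$ is an edge that lies in no triangle, that $S_i$ is constant for $i\ge3$, and that $F$ is a finitary function of $(S_1,S_2)$. There is a signal structure with state $(\theta,\Xi)$ and signals $(S_i,\mathbf T_i)$, extending the given one, with the following properties.
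\begin{enumerate}
\item[(i)] The added state $\Xi$ is independent of $(\theta,S)$ and is a function of $(\mathbf T_1,\mathbf T_2)$.
\item[(ii)] The ordinary sampling model for the extended structure can be coupled with the $F$-mediated model so that every agent, at every time, has the same posterior on $\theta$ in both.
\end{enumerate}
\end{thm}

The simulation is exact. This matters because the agents talk forever, and a small leak could be amplified in later rounds.

\subsection{Conditions that rule out false consensus}\label{subsec:positive}

Say that $S_i$ \emph{has a density} if there is a $\sigma$-finite measure $\mu_i$ such that $\law(S_i\mid\theta)\ll\mu_i$ almost surely. This is automatic if $\theta$ or $S_i$ takes countably many values. The model \emph{with recall} is obtained by adding $(Y_i(s))_{s<t}$ to $\cH_i(t)$ for every $i$.

\begin{thm}\label{thm:positive}
Learning is optimal in each of the following cases.
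\begin{enumerate}
\item[(a)] Every signal has a density.
\item[(b)] There are two agents, and at least one signal has a density.
\item[(c)] The graph is complete and the agents have recall.
\end{enumerate}
\end{thm}

Part (a) removes the integrability assumption from the sufficient condition in~\cite[Lemma 2.6]{DMS22}. Its proof is a form of the covariance argument of~\cite{MST11,DMS22}, in which we compare the state with a sample from the limiting posterior. Part (b) also uses an observation of Simons~\cite{Sim77}: the expectation of a sum of two random variables depends only on their marginals, even if they are not integrable. Part (c) is the argument of~\cite{KS23} carried to general state spaces, and we include it for comparison.

\section{Proofs}\label{sec:proofs}

We prove Proposition~\ref{prop:static} in Section~\ref{subsec:static} and Theorem~\ref{thm:sim} in Section~\ref{subsec:sim}. Section~\ref{subsec:main} combines them. Section~\ref{subsec:proofpositive} proves Theorem~\ref{thm:positive} and can be read separately.

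\subsection{Proof of Proposition~\ref{prop:static}}\label{subsec:static}

All linear algebra here is over $\F_2$. We write $e_p$ for the standard basis vectors and $\one$ for the all-ones vector. We may assume $\delta<1$.

\paragraph{The state and the signals.}
Build an infinite tree with root $o$, one level at a time. If level $k\ge0$ has $N_k$ nodes, choose an integer $m\ge\max(3,2^{k+1}N_k/\delta)$. For every node $v$ of that level, set $m_v=m$ and give $v$ one child for each entry of an $m\times m$ matrix. Then $\sum_v1/m_v\le\delta$.

Let $w=w_o$ be a fair bit and let $M_v$ be uniform in $\GL_{m_v}(\F_2)$, all independent. Put $\omega=(w,(M_v)_v)$. For a child $u$ of $v$, let $w_u$ be the corresponding entry of $M_v$. Thus every node carries a bit.

Let $I_v,J_v$ be uniform in $\{1,\dots,m_v\}$, all independent and independent of $\omega$. Define $\alpha=(\alpha_v)_v$ and $\beta=(\beta_v)_v$ by
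\[
\alpha_v=M_ve_{I_v},\qquad \beta_v=M_v^{-\sT}(w_v\one+e_{J_v}).
\]
These signals are independent given $\omega$, and
\begin{equation}\label{eq:pairing}
\widehat w_v:=\langle\alpha_v,\beta_v\rangle=w_v+1\{I_v=J_v\}.
\end{equation}
Call $v$ \emph{bad} if $I_v=J_v$, and let $\cG$ be the event that no node is bad. Then $\cG$ is independent of $\omega$ and $\P(\cG)\ge1-\delta$. By the Borel--Cantelli lemma, almost surely only finitely many nodes are bad.

\paragraph{Proof of (i).}
The bits of the children of $v$ give $M_v$. Since $m_v\ge3$, the bit $w_v$ is then the majority of the coordinates of $M_v^\sT\beta_v$. Start from the values $\widehat w_u$ at level $k$ and apply this rule upwards. For all large $k$ there is no bad node at level $k$, so we recover all the bits above that level. Letting $k\to\infty$ recovers $\omega$.

\paragraph{The announcement.}
For a bit $x$, an invertible matrix $M$ and indices $p\ne q$, define a pair of two-element sets by
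\[
\mathrm{Rect}(x,M,p,q):=\Big(\{Me_p,\,Me_q\},\ \{M^{-\sT}(x\one+e_p),\,M^{-\sT}(x\one+e_q)\}\Big).
\]
Let $\widehat M_v$ be the matrix formed by the values $\widehat w_u$ at the children of $v$. Suppose that $\widehat M_v$ is invertible and that there are $p\ne q$, necessarily unique, with
\begin{equation}\label{eq:test}
\alpha_v=\widehat M_ve_p,\qquad \widehat M_v^\sT\beta_v=\widehat w_v\one+e_q .
\end{equation}
Then set $R_v=\mathrm{Rect}(\widehat w_v,\widehat M_v,p,q)$. Otherwise set $R_v=\bot$. The family $R=(R_v)_v$ is finitary, since $R_v$ uses only the signals at $v$ and at its children.

On $\cG$ we have $R_v=\mathrm{Rect}(w_v,M_v,I_v,J_v)$ for all $v$. Off $\cG$, let $v$ be a bad node of maximal depth. Then $\widehat M_v=M_v$ and $\widehat w_v=w_v+1$. The second equation in \eqref{eq:test} becomes $\one=e_{J_v}+e_q$, which is impossible as $m_v\ge3$. So $R_v=\bot$. Hence $\cG$ is the event that no $R_v$ equals $\bot$, and $\cG\in\sigma(R)$. It therefore suffices to prove (ii) and (iii) under $\P(\cdot\mid\cG)$. Under this law the pairs $(I_v,J_v)$ are independent, uniform among ordered pairs of distinct indices, and independent of $\omega$.

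\paragraph{Proof of (ii).}
Given $\omega$, knowing $R_v$ is the same as knowing the unordered pair $\{I_v,J_v\}$. So given $(\omega,R)$, the $\alpha_v$ are independent and each is uniform on the first set in $R_v$. This conditional law depends only on $R$. Hence $\alpha$ and $\omega$ are independent given $R$. The same argument applies to $\beta$.

\paragraph{Proof of (iii).}
Let $\mathcal R_m$ be the set of pairs $(\{a,a'\},\{b,b'\})$ of subsets of $\F_2^m$ whose $2\times2$ matrix of inner products is a permutation matrix. The matrix of inner products of $\mathrm{Rect}(x,M,p,q)$ is $\left(\begin{smallmatrix}x+1&x\\x&x+1\end{smallmatrix}\right)$. So this pair lies in $\mathcal R_m$ for both values of $x$.

The group $\GL_m(\F_2)$ acts on $\mathcal R_m$, with $N$ acting as $N$ on the first set and as $N^{-\sT}$ on the second. The action is transitive. Indeed, order the vectors so that the matrix of inner products is the identity. Extend $a,a'$ to a basis by a basis of $\{b,b'\}^\perp$. Then $b,b'$ are the first two vectors of the dual basis, so the pair is in the orbit of $(\{e_1,e_2\},\{e_1,e_2\})$. Since $\mathrm{Rect}(x,NM,p,q)=N\cdot\mathrm{Rect}(x,M,p,q)$, a uniform $M$ gives a uniform element of $\mathcal R_m$, whatever $x,p,q$ are.

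Now list the nodes level by level. Condition on $w$ and on $(M_u,I_u,J_u)$ for all $u$ before $v$. This fixes $w_v$ and all earlier $R_u$, and it leaves $R_v$ uniform on $\mathcal R_{m_v}$. Hence $w$ and the $R_v$ are mutually independent, which proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:sim}}\label{subsec:sim}

The main step is a finite gadget. It gives agent $2$ a noisy indication of one bit $f(a,b)$, and reveals nothing else to anybody.

\begin{lemma}\label{lem:gadget}
Let $\{1,2\}$ be an edge in no triangle. Let $\cA,\cB$ be finite sets and $f:\cA\times\cB\to\{\pm1\}$. There is a family of signal structures $(\xi,T_1,\dots,T_n)$, indexed by $(a,b)\in\cA\times\cB$ and defined on common finite alphabets, with the following properties. Let $\P_{a,b}$ be the law of the sampling model for the structure $(a,b)$. Let $V_i(t)$ consist of $T_i$ and the messages that agent $i$ receives before time $t$.
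\begin{enumerate}
\item[(i)] The law of $\xi$ does not depend on $(a,b)$, and $\xi$ is a fixed function of $(T_1,T_2)$.
\item[(ii)] The law of $(\xi,V_1(t))$ depends only on $a$. The law of $(\xi,V_2(t))$ depends only on $b$ if $t\le2$, and only on $(b,f(a,b))$ if $t\ge3$. For $i\ge3$, the law of $(\xi,V_i(t))$ does not depend on $(a,b)$.
\item[(iii)] There are functions $h,h_0$ and a number $\gamma>0$ with $\E_{a,b}\,h(V_2(3))=h_0(b)+\gamma f(a,b)$.
\end{enumerate}
\end{lemma}

In the gadget, agent $1$ holds a noisy copy of a hidden sign. The law of its strength will act as a lookup table, by means of the next lemma, which is proved in Appendix~\ref{sec:omitted}. Put
\[
\psi(s,u):=1-\frac{(1-s)(1-u^2)}{1-su^2}.
\]

\begin{lemma}\label{lem:interp}
Let $u_{(c,d)}$, for $(c,d)\in\cA\times\{\pm1\}$, be distinct numbers in $(0,1)$. There are finitely supported probability measures $(\pi_a)_{a\in\cA}$ on $(0,1)$, and numbers $\bar s$, $q_{(c,d)}$ and $\eta>0$, such that for all $a,c,d$,
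\[
\int s\,\pi_a(ds)=\bar s,\qquad \int\psi(s,u_{(c,d)})\,\pi_a(ds)=q_{(c,d)}+\eta\,d\,1\{c=a\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\emph{Construction.} By adding a dummy element to $\cA$, assume that $N=|\cA|$ is odd. Put $D=4N+1$ and $L=ND$. Call the elements of $\Lambda=\cA\times\{\pm1\}$ \emph{labels}. Assign to the labels the $2N$ distinct numbers $u_\lambda\in\{\frac1D,\frac3D,\dots,\frac{D-2}D\}$, and take $\pi_a$ from Lemma~\ref{lem:interp}. Identify the set $\Lambda\times\{\pm1\}$ with the group $\mathbb Z_{4N}$. Since $L$ is odd, we can fix a coloring of the pairs $\{j,l\}\subset\{0,\dots,L\}$ with $L$ colors in which each $j$ lies in exactly one pair of each color.

The signal $T_2$ consists of all the following choices.
\begin{enumerate}
\item Draw independent uniform signs $\rho$ and $\tau_0,\dots,\tau_L$.
\item Form a deck of $L$ cards, each bearing a label and a sign. For every $c\in\cA$ there are $D$ cards with the label $\lambda_c:=(c,\rho f(c,b))$. Exactly $D(1+u_{\lambda_c})/2$ of them have the sign $+1$.
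\item Match the cards with the colors by a uniform bijection. Let $(\lambda_{jl},\zeta_{jl})$ be the card matched with the color of $\{j,l\}$.
\item Independently for each pair $\{j,l\}$, draw two \emph{shares} $g_{jl},g_{lj}\in\mathbb Z_{4N}$ uniformly subject to
\[
g_{jl}+g_{lj}=(\lambda_{jl},\ \tau_j\tau_l\zeta_{jl}).
\]
\end{enumerate}
Put $\kappa_j=(j,(g_{jl})_{l\ne j})$. Let $J$ be uniform in $\{0,\dots,L\}$ and independent of $T_2$. The state is
\[
\xi=(\kappa,\tau):=(\kappa_J,\tau_J).
\]
The signal of agent $1$ is $T_1=(\kappa,x)$. Here, using fresh randomness, $x^2$ is drawn from $\pi_a$ and $x$ has the sign $\tau$ with probability $(1+|x|)/2$. The neighbors of agent $2$ other than agent $1$ get the signal $T_i=\xi$; call them \emph{informed}. All remaining agents get a constant signal; call them \emph{uninformed}. Since $\{1,2\}$ lies in no triangle, agent $1$ has no informed neighbor.

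The signals are independent given $\xi$. We will use twice that any fixed collection of shares containing at most one share from each pair is uniform and is independent of the choices in steps 1--3. In particular $\xi$ is uniform on its alphabet and independent of $\rho$. As $\kappa$ reveals $J$, the pair $(T_1,T_2)$ determines $\xi$. This proves (i).

\smallskip
\emph{The messages.} In round $1$, agent $2$ sends $Q=(\kappa_{J'},\tau_{J'})$ for a fresh uniform index $J'$. Agent $1$ sends $(\kappa,y_1)$, where $y_1$ is a sign with conditional mean $x$. The uninformed agents send independent samples from the prior. From round $2$ on, agent $2$ knows $\xi$ and sends it. So from round $3$ on, agent $1$ sends $\xi$ too. We must determine her message $(\kappa,y_2)$ in round $2$.

If $J'=J$, she knows $\tau$ and $y_2=\tau$. Otherwise write $(\lambda,\zeta)=(\lambda_{JJ'},\zeta_{JJ'})$. Given $\kappa$, the message $Q$ is equivalent to
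\[
J',\qquad \lambda,\qquad \tau\zeta,\qquad \tau_{J'},\qquad (g_{J'l})_{l\ne J,J'} .
\]
Condition on $\xi$, $T_1$ and $J'$. The last two items are then uniform and independent of the others. The label $\lambda$ is uniform on $\Lambda$, because $\rho$ is uniform. Finally $\E[\zeta\mid\lambda]=u_\lambda$. Thus
\begin{equation}\label{eq:query}
\text{the law of $Q$ given $(\xi,T_1)$ depends only on $\xi$, and not on $(a,b)$,}
\end{equation}
and the posterior mean of $\tau$ for agent $1$ at time $2$ is
\[
X=\frac{x+r}{1+xr},\qquad\text{where } r=\tau\zeta u_\lambda .
\]

\smallskip
\emph{What agent $2$ sees.} Now condition on $(T_2,J)$. The index $J'$ is still uniform; this is where we use that agent $2$ forgets his sample. Each card appears on exactly one pair containing $J$. So for each $c$, with probability $D/(L+1)$ we have $J'\ne J$ and $\lambda=\lambda_c$, and given this event $\zeta$ has mean exactly $u_{\lambda_c}$.

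Condition further on this event and on $x^2=s$, and write $u=u_{\lambda_c}$. By symmetry take $\tau=1$. The four values $(x,r)=(\pm\sqrt s,\pm u)$ have probabilities $(1+x)(1+r)/4$, and $1-X=(1-x)(1-r)/(1+xr)$. Therefore, for any function $\varphi$,
\[
\E\big[(1-X)\varphi(x)\big]=\frac{(1-s)(1-u^2)}4\sum_{x,r}\frac{\varphi(x)}{1+xr}.
\]
The sum equals $4/(1-su^2)$ for $\varphi=1$, and it vanishes for $\varphi(x)=x$. Hence $\E X=\psi(s,u)$ and $\E[xX]=\E x=s$. The signs $y_1,y_2$ are drawn independently with means $x$ and $X$. Including the case $J'=J$ and applying Lemma~\ref{lem:interp}, we obtain
\begin{align}
\E[\tau y_1\mid T_2,J]&=\E[y_1y_2\mid T_2,J]=\bar s,\label{eq:mom1}\\
\E[\tau y_2\mid T_2,J]&=\frac1{L+1}\Big(1+D\sum_{c\in\cA}q_{(c,\rho f(c,b))}+D\eta\,\rho f(a,b)\Big).\label{eq:mom2}
\end{align}
These three moments determine the conditional law of the two signs $(y_1,y_2)$. The quantity $h=\rho\tau y_2$ is a function of $V_2(3)$, so \eqref{eq:mom2} gives (iii) with $\gamma=D\eta/(L+1)$.

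\smallskip
\emph{Proof of (ii).} We treat the four kinds of agents in turn.

The view of agent $2$ is a function of $(T_2,J,y_1)$ for $t\le2$, and of $(T_2,J,y_1,y_2)$ for all $t$. The law of $(T_2,J)$ depends only on $b$. So the claim for agent $2$ follows from \eqref{eq:mom1} and \eqref{eq:mom2}.

Average \eqref{eq:mom2} over $\rho$, which is independent of $\xi$. Together with \eqref{eq:mom1}, this shows that the law of $(\xi,y_1,y_2)$ does not depend on $(a,b)$. No uninformed agent is adjacent to agent $2$. By induction on time, the messages of the uninformed agents are therefore generated from $(\xi,y_1,y_2)$ and independent randomness, by rules that do not depend on $(a,b)$. This proves the claim for them.

By \eqref{eq:query} and the formula for $X$, the law of $(\xi,T_1,Q,y_1,y_2)$ depends only on $a$. With the previous paragraph, this proves the claim for agent $1$.

An informed agent does not hear agent $1$, and all her neighbors send $\xi$ from round $2$ on. Her view is thus a function of $(\xi,Q)$ and of independent samples from the prior. The claim for her follows from \eqref{eq:query}.
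\end{proof}

\paragraph{Proof of Theorem~\ref{thm:sim}.}
Writing the coordinates of $F$ in binary, we may assume that each $F_k=f_k(a_k(S_1),b_k(S_2))$ is a sign. For each $k$, take countably many copies of the gadget for $f_k$. Take also countably many copies with the roles of the agents $1$ and $2$ exchanged.

Run the $F$-mediated model. Conditionally on this whole process, run all the gadgets independently, those for $f_k$ with the parameters $(a_k(S_1),b_k(S_2))$. Let $\Xi$ collect the states of the gadgets, and let $\mathbf T_i$ collect the signals of agent $i$ in them. The \emph{combined message} of an agent consists of her message in the mediated model and her messages in all the gadgets.

Lemma~\ref{lem:gadget}(i) gives part (i) of the theorem. Given $(\theta,\Xi,S)$, the $\mathbf T_i$ are independent. By Lemma~\ref{lem:gadget}(ii) at $t=1$, the conditional law of $\mathbf T_i$ depends only on $(\Xi,S_i)$. So the signals $(S_i,\mathbf T_i)$ are independent given $(\theta,\Xi)$.

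It remains to check that the combined messages are posterior samples. Let $\cM_i(t)$ be the information of agent $i$ in the mediated model. Let $\cH_i(t)$ be generated by $(S_i,\mathbf T_i)$ and the combined messages she receives before time $t$. By Lemma~\ref{lem:gadget}(iii) and the strong law of large numbers, $F$ is measurable with respect to both $\cH_1(3)$ and $\cH_2(3)$. Therefore, for all $i$ and $t$,
\[
\cH_i(t)=\cM_i(t)\vee\sigma\big(V^g_i(t):g\text{ a gadget}\big).
\]
Given the whole mediated process, the pairs $(\xi^g,V_i^g(t))$ are independent. By Lemma~\ref{lem:gadget}(ii), their conditional laws are $\cM_i(t)$-measurable. Hence, given $\cM_i(t)$, these pairs have the same laws, and are independent of each other and of $\theta$. It follows that
\[
\law\big(\theta,\Xi\mid\cH_i(t)\big)=\law\big(\theta\mid\cM_i(t)\big)\otimes\bigotimes_g\nu_i^g(t),
\]
where $\nu^g_i(t)$ is her posterior inside the gadget $g$. The right side is the law from which her combined message is drawn, with fresh randomness. So the combined process is the sampling model for the extended structure, and the display proves (ii). \qed

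\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:singular}}\label{subsec:main}

We first construct a mediated model with the required behavior. Throughout, $i$ denotes one of the agents $1,2$, and $j$ denotes the other. The remaining agents have constant signals, and we call them \emph{bystanders}.

\paragraph{Decoys.}
Take $\omega,w,\alpha,\beta,R,\cG$ from Proposition~\ref{prop:static}, and write $\alpha^1=\alpha$ and $\alpha^2=\beta$. Let $z,z_1,z_2$ be uniform on $[0,1)$, independent of each other and of these variables. The state is $\theta=(\omega,z,z_1,z_2)$.

The \emph{genuine record} of agent $i$ is $(z,z_i,\alpha^i)$. We call the first entry of a record its \emph{tag}. The signal $S_i$ is a list of $K$ records. The genuine record is at a uniform position $k_i$. The other $K-1$ records are \emph{decoys}, which are independent of everything else and have the same law as the genuine record. The two signals are independent given $\theta$. Almost surely, the only two records with equal tags are the genuine ones. By Proposition~\ref{prop:static}(i), $\theta$ is therefore a function of $(S_1,S_2)$.

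Fix an integer $\ell$, and call $\lfloor\ell z'\rfloor$ the \emph{short tag} of a record with tag $z'$. Let $\cU$ be the event that exactly one pair of records, one from each list, has equal short tags. This pair is then the genuine one, and $\P(\cU^c)\le K^2/\ell$. The announcement is
\[
F=(k_1,k_2,R)\ \text{ on }\cU,\qquad F=\bot\ \text{ off }\cU .
\]
It is finitary, since $R$ is finitary and there are finitely many short tags.

\paragraph{The first two rounds.}
The coordinates $(z,z_i)$ of any sample of agent $i$ come from one of her records. Say that she \emph{slips} in round $t$ if they come from the genuine record. Agent $j$ sees whether she slipped, by looking for the tag in his own list. If she did, he knows $z$ and $z_i$ at time $t+1$. Consequently,
\begin{equation}\label{eq:slip}
\text{if $i$ slips in round $t$, then $j$ slips in round $t+1$, and $Y_j(t+1)$ contains the true $z_i$.}
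\end{equation}

The position $k_i$ is independent of $S_i$. So agent $i$ can sample from $\nu_i(1)$ by picking a uniform position and drawing $\theta$ from its conditional law given that her genuine record is the record at that position. Let $P_i(1)$ be her pick in round $1$.

Suppose that $P_j(1)\ne k_j$. Then $Y_j(1)$ is made from a decoy. This event, the message $Y_j(1)$ on it, and the first messages of the bystanders are jointly independent of $(\theta,S_i)$. So $\nu_i(2)=\nu_i(1)$ on this event. We then generate $Y_i(2)$ in the same way, with a new pick $P_i(2)$. The four picks are independent uniform variables, defined whether or not they are used.

Let $\cN$ be generated by $z,k_1,k_2$, the decoys, the picks, and the fresh randomness that all agents use for sampling in all rounds. Then $\cU\in\cN$, and $\cN$, $z_1$, $z_2$ and $(\omega,\alpha,\beta)$ are mutually independent. Define events in $\cN$ by
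\[
\cC_i=\cU\cap\{P_j(1)\ne k_j,\ P_j(2)\ne k_j,\ P_i(1)\ne k_i\},\qquad \cC=\cC_1\cap\cC_2 .
\]
Our good event is $\cE=\cC\cap\cG$. Its probability is at least $1-\delta-4/K-K^2/\ell$. We choose $\delta$, $K$ and then $\ell$ so that this is at least $1-\varepsilon$.

Conditioning on $\cC_i\cap\cG$ or on $\cE$ preserves the independence above. By Proposition~\ref{prop:static}(ii), under either conditional law,
\begin{equation}\label{eq:clean}
\law\big(\omega,z_j\mid\cN,z_i,\alpha^i,R\big)=Q_R\otimes\mathrm{Unif},\qquad
\law\big(\omega\mid\cN,z_1,z_2,\alpha^i,R\big)=Q_R .
\end{equation}
On an event that belongs to $\cH_i(t)$, the posterior $\nu_i(t)$ may be computed under the law conditioned on that event. We will apply this together with \eqref{eq:clean}.

\paragraph{Time $3$.}
By \eqref{eq:slip}, $\cC_i$ is the event that $\cU$ holds and that $j$ slips in neither round $1$ nor round $2$. Since agent $i$ also sees $F$, we have $\cC_i\cap\cG\in\cH_i(3)$.

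On this event the messages of round $1$ are determined by $\cN$. Hence so are the messages of the bystanders in round $2$. So is $Y_j(2)$, which is made from a decoy. Thus everything agent $i$ has seen is determined by $(\cN,z_i,\alpha^i,R)$, and she knows $R$, $z$ and $z_i$. By \eqref{eq:clean} and the tower property,
\begin{equation}\label{eq:time3}
\text{on $\cC_i\cap\cG$, the posterior $\nu_i(3)$ fixes $z$ and $z_i$, and gives $(\omega,z_j)$ the law $Q_R\otimes\mathrm{Unif}$.}
\end{equation}

\paragraph{Time $4$.}
On $\cC_i\cap\cG$, the event $\cE$ fails exactly when agent $i$ slipped in round $2$. She does not remember whether she did, but she can now tell. If she slipped, then $Y_j(3)$ contains the true $z_i$, by \eqref{eq:slip}. If she did not, then $\cC_j\cap\cG$ holds. By \eqref{eq:time3} for agent $j$, the $z_i$-coordinate of $Y_j(3)$ is then a fresh uniform variable, which almost surely differs from $z_i$. Therefore $\cE\in\cH_i(4)$. On $\cE$, the message $Y_j(3)$ also tells her $z_j$.

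\paragraph{All later times.}
We claim that for every $t\ge4$, on $\cE$, all messages sent before time $t$ are determined by $(\cN,z_1,z_2,R)$, and
\begin{equation}\label{eq:frozen}
\nu_1(t)=\nu_2(t)=Q_R\otimes\delta_{(z,z_1,z_2)} .
\end{equation}
A bystander's message is always a function of earlier messages and of fresh randomness, so only the messages of agents $1$ and $2$ need checking. On $\cE$ their first two messages are made from decoys, and their third is described by \eqref{eq:time3}. This gives the first assertion for $t=4$. The first assertion at time $t$ implies \eqref{eq:frozen} at time $t$, by $\cE\in\cH_i(t)$, the second identity in \eqref{eq:clean} and the tower property. In turn, \eqref{eq:frozen} gives the first assertion at time $t+1$. This proves the claim. By Proposition~\ref{prop:static}(iii), the measure in \eqref{eq:frozen} gives probability $1/2$ to $\{w=1\}$.

\paragraph{Removing the mediator.}
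Apply Theorem~\ref{thm:sim}. The extended signals of agents $1$ and $2$ determine $(\theta,\Xi)$, which is (a). In every gadget both agents know the state from time $3$ on. So on $\cE$, for all $t\ge4$, both have the posterior $Q_R\otimes\delta_{(z,z_1,z_2,\Xi)}$. By martingale convergence this is also $\nu(\infty)$. Finally, embed the signal spaces in $\R$, and embed the state space in $\R$ so that $\{w=1\}$ goes into $(0,\infty)$ and $\{w=0\}$ into $(-\infty,0)$. This gives (b). \qed

\paragraph{Proof of Corollary~\ref{cor:singular}.}
Take the product of countably many independent copies of the structure in Theorem~\ref{thm:main}, with $\varepsilon=1/2$. The signals still determine the state. By induction on time, the posteriors are product measures and the copies evolve independently. So $\nu(\infty)$ is the product of the limiting posteriors of the copies. Almost surely, infinitely many factors have no atom of mass greater than $1/2$. Such a product has no atoms. \qed

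\subsection{Proof of Theorem~\ref{thm:positive}}\label{subsec:proofpositive}

Let $W=\law(\theta\mid S)$, and let $\cF$ be generated by all signals and messages. The messages are generated from $S$ and independent randomness, so $\law(\theta\mid\cF)=W$.

For (a) and (b), put $X=\nu(\infty)$, and draw $\theta'$ from $X$ conditionally on $\cF$ and $\theta$. By the agreement theorem,
\begin{equation}\label{eq:swap}
\text{for every $i$, given $\cH_i(\infty)$, the states $\theta$ and $\theta'$ are independent with law $X$.}
\end{equation}
Suppose that $W$ has a jointly measurable density $r$ with respect to $X$, and that $r(\theta')>0$ almost surely. Put $\Delta=\log r(\theta)-\log r(\theta')$. Given $\cF$, we have $\theta\sim W$ and $\theta'\sim X$. So the negative part of $\Delta$ satisfies $\E\Delta^-\le\E[1/r(\theta)]+\E\, r(\theta')\le2$, and
\begin{equation}\label{eq:KL}
\E\Delta=\E\,\KL(W\|X)+\E\,\KL(X\|W)\in[0,\infty].
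\end{equation}
To prove $W=X$, it then suffices to show that $\E\Delta\le0$.

\paragraph{Proof of (a).}
By Bayes' theorem, $\law(\theta\mid S_i)$ has a density $L_i$ with respect to $\nu$, and $W$ has the density $Z^{-1}\prod_iL_i$ for a normalizing constant $Z=Z(S)$. Since $X=\E[W\mid\cH_1(\infty)]$, it too has a density $x$ with respect to $\nu$. We choose $x(\vartheta)$ jointly measurable in $(X,\vartheta)$, and $L_i(\vartheta)$ jointly measurable in $(S_i,\vartheta)$.

The functions $x$ and $L_i$ are almost surely positive and finite at $\theta$. By \eqref{eq:swap}, the same holds at $\theta'$. In particular $W(x=0)=0$ almost surely. So $r=\prod_iL_i/(Zx)$ is as required, and
\[
\Delta=\sum_{i=1}^n\big(\log L_i(\theta)-\log L_i(\theta')\big)-\big(\log x(\theta)-\log x(\theta')\big).
\]
The terms need not be integrable, so we restrict to the event $B_N=\{x(\theta),x(\theta')\in[1/N,N]\}$. Conditioning on $S_i$ gives $\E[1/L_i(\theta)]\le1$. Conditioning on $\cH_i(\infty)$ gives $\E[L_i(\theta)/x(\theta)]\le1$. Hence
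\[
\E\big[|\log L_i(\theta)|\,1_{B_N}\big]\le\E\Big[\frac1{L_i(\theta)}+N\frac{L_i(\theta)}{x(\theta)}\Big]\le1+N .
\]
The event $B_N$ is determined by $(X,\theta,\theta')$ and is symmetric in the two states. By \eqref{eq:swap}, each of the $n+1$ differences in $\Delta$, multiplied by $1_{B_N}$, is therefore integrable with mean zero. So $\E[\Delta1_{B_N}]=0$. Letting $N\to\infty$, by monotone convergence for $\Delta^+$ and $\Delta^-$, we get $\E\Delta=0$.

\paragraph{Proof of (b).}
Suppose that $S_2$ has the density $p(\cdot\mid\theta)$, and put $\pi=\law(\theta\mid S_1)$. Then $W$ has the density $Z^{-1}p(S_2\mid\cdot)$ with respect to $\pi$. So $X=\E[W\mid\cH_1(\infty)]$ has a density $x$ with respect to $\pi$, which we take jointly measurable in $(X,\pi,\vartheta)$. As in (a), $r=p(S_2\mid\cdot)/(Zx)$ is as required. Now $\Delta=D_1+D_2$, where
\[
D_1=\log x(\theta')-\log x(\theta),\qquad D_2=\log p(S_2\mid\theta)-\log p(S_2\mid\theta').
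\]
By \eqref{eq:swap}, each $D_i$ has a symmetric law. Let $\chi_N(y)=\max(-N,\min(y,N))$ and $\Delta_N=\chi_N(D_1)-\chi_N(-D_2)$. Then $\E\Delta_N=0$ and $\Delta_N\to\Delta$. Since $\chi_N$ is nondecreasing and $1$-Lipschitz, $\Delta_N\ge-\Delta^-$. Fatou's lemma gives $\E\Delta\le0$.

\paragraph{Proof of (c).}
Let $\cY_t$ be generated by all messages sent before time $t$, and let $\cY=\cY_\infty$. Here $\cH_i(t)=\sigma(S_i)\vee\cY_t$. For a Borel set $A$, the variables $1\{Y_i(t)\in A\}-\nu_i(t)(A)$ are bounded martingale differences, and $\nu_i(t)(A)\to\nu_i(\infty)(A)$. So $\nu_i(\infty)(A)$ is the limiting frequency of $A$ among the messages of $i$, and it is $\cY$-measurable. Thus $\theta$ and $S_i$ are independent given $\cY$.

Next, the signals are independent given $(\theta,\cY_t)$ for every $t$. Indeed, if this holds at time $t$, then the pairs $(S_i,Y_i(t))$ are independent given $(\theta,\cY_t)$, and conditioning on their second coordinates keeps the first coordinates independent. By martingale convergence the same holds for $t=\infty$. Therefore
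\[
\law(S\mid\theta,\cY)=\bigotimes_i\law(S_i\mid\theta,\cY)=\bigotimes_i\law(S_i\mid\cY).
\]
So $\theta$ and $S$ are independent given $\cY$, and $\nu_i(\infty)=\law(\theta\mid\cY)=\law(\theta\mid\cF)=W$. \qed

\section{Further discussions and future research directions}

We compare the sampling model with two of its neighbors, comment on the hypotheses of~\cite{DMS22}, and list what remains open.

\subsection{A comparison of sampling, sampling with recall, and beliefs}

Take the structure of Theorem~\ref{thm:main} on a single edge. If the agents announce their entire posteriors, they learn $\theta$ in one round, because each posterior is a sufficient statistic for its signal and the signals are conditionally independent. If they announce samples and remember them, they learn $\theta$ in the limit, by Theorem~\ref{thm:positive}(c). If they announce samples and forget them, then with probability at least $1-\varepsilon$ they end with no information about its sign. Thus a record of one's own samples, which carry no new information when they are drawn, can decide the outcome.

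The example is designed to test the scope of the learning theorem. It packs infinitely many coordinates into each real number, and we do not propose it as a model of people or of language models.

\subsection{Further discussions on the hypotheses}

Theorem~\ref{thm:main} does not contradict \cite[Theorem 2.4]{DMS22}. Each of the agents $1$ and $2$ knows some coordinates of the state with certainty, so the finite information condition fails.

The other hypothesis of that theorem, the Bayes law, is derived in \cite[Lemma 2.6]{DMS22} by factorizing the law of the signals given an event $\{\theta\in A\}$. This step is valid for a binary state, but it does not follow from conditional independence in general. For instance, if $\theta$ is uniform on $\{1,2,3\}$ and $S_1=S_2=\theta$, then the signals are dependent given $\theta\in\{1,2\}$. Our proofs do not use this step. Theorem~\ref{thm:positive}(a) shows that learning is indeed optimal for all the structures covered by that lemma.

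\subsection{Open Problems}

\begin{itemize}
\item Is there a false consensus with recall on some network that is not complete? Proposition~\ref{prop:static} shows that agreement and conditional independence alone cannot exclude one. The privacy would have to come from the network.
\item Is there a false consensus without recall on the triangle? Our gadget fails there, because a common neighbor sees both the sample of agent $2$ and the reply of agent $1$.
\item For $n\ge3$, is learning optimal when all signals but one have densities? Our proof for two agents does not extend directly, since the expectation of a sum of three random variables is not determined by their marginals~\cite{Sim77}.
\end{itemize}

\appendix

\section{Omitted proofs}\label{sec:omitted}

\paragraph{Proof of Lemma~\ref{lem:interp}.}
The rational function $s\mapsto\psi(s,u)$ has exactly one pole, at $s=1/u^2$. The poles are distinct for distinct labels. So the functions $1$, $s$ and $\psi(s,u_{(c,d)})$ are linearly independent on $(0,1)$, and hence on some finite set $P\subset(0,1)$. For each $a$ there is therefore a signed measure $\sigma_a$ on $P$ with
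\[
\int1\,d\sigma_a=\int s\,d\sigma_a=0,\qquad \int\psi(s,u_{(c,d)})\,d\sigma_a=d\,1\{c=a\}\quad\text{for all }c,d.
\]
Let $\pi$ be uniform on $P$. For small $\eta>0$, all the measures $\pi_a=\pi+\eta\sigma_a$ are probability measures. They have the required integrals, with $\bar s=\int s\,d\pi$ and $q_{(c,d)}=\int\psi(s,u_{(c,d)})\,d\pi$. \qed

\paragraph{Proof of Proposition~\ref{prop:eps}.}
Put $g=1_A-\nu(A)$. For a bounded measurable $\varphi$, put $h(\vartheta)=g(\vartheta)\,\E[\varphi(S_1)\mid\theta=\vartheta]$. By assumption $\E[g(\theta)\mid\cH_1(2)]=0$, so
\[
0=\E\big[g(\theta)\varphi(S_1)h(Y_2(1))\big]=\E\big[h(\theta)h(Y_2(1))\big]=\E\Big[\E[h(\theta)\mid S_2]^2\Big].
\]
The second equality holds because $S_1$ and $Y_2(1)$ are independent given $\theta$. The third holds because $\theta$ and $Y_2(1)$ are independent and identically distributed given $S_2$. Thus $\E[h(\theta)\mid S_2]=0$. For every bounded measurable $\chi$ we get
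\[
\E[g(\theta)\varphi(S_1)\chi(S_2)]=\E[h(\theta)\chi(S_2)]=0 .
\]
Hence $\E[g(\theta)\mid S_1,S_2]=0$. \qed

\end{document}
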